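# Memory Destabilizes the Fully Mixed Nash Equilibrium of Almost Every Zero-Sum Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated zero-sum game, memoryless replicator learners who start near a fully mixed Nash equilibrium stay near it forever. Fujimoto, Ariu, and Abe extended these dynamics to agents who remember past actions. They proved that the equilibrium is unique for one memory and two actions, and found by approximation and simulation that learning diverges from it. This study proves the divergence. For every number of actions $m\ge2$ and memories $n\ge1$, a unique fully mixed equilibrium remains the only interior equilibrium, and it is Lyapunov unstable for almost every payoff matrix. For one memory and two actions, we prove instability in every such game, with three possible exceptions up to equivalence. These exceptions include matching pennies. Linearization cannot detect the instability, which we obtain from explicit terms of third and fifth order.

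## 1 Introduction

Learning in games asks whether agents who separately improve their payoffs reach a Nash equilibrium. In zero-sum games without memory, the answer for replicator dynamics is well understood. The Kullback–Leibler divergence from a fully mixed equilibrium is conserved, so the equilibrium is stable but not attracting [Hofbauer, 1996; Mertikopoulos et al., 2018]. Divergence does occur with a finite step size [Bailey and Piliouras, 2018], but it disappears in continuous time.

Memory changes this picture. Fujimoto et al. [2023] formulated multi-memory replicator dynamics (MMRD) and gradient ascent (MMGA) and proved that they coincide in continuous time. They also proved uniqueness of the equilibrium in one-memory two-action zero-sum games, leaving the general case open. Their central finding, divergence from this equilibrium, rests on Taylor expansions and numerical integration. Later studies proved convergence results when only one player has memory [Fujimoto et al., 2024; 2025]. For related actor–critic dynamics in discounted stochastic games, Geng et al. [2026] found an invariant weighted volume, which excludes asymptotic stability. However, memoryless learning also preserves volume, so this property alone cannot distinguish cycling from divergence. To our knowledge, instability under MMRD with equal memory lengths has not been proved for any zero-sum game with a fully mixed equilibrium.

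This study gives such a proof. First, Theorem 1 settles uniqueness for general memories and actions. Theorem 2 then reduces instability to finding one orbit that tends to the equilibrium in either direction of time. Our main results construct this orbit. Theorem 3 covers almost every game for all $m$ and $n$. Theorem 4 covers the whole class treated by the uniqueness theorem of Fujimoto et al. [2023], apart from three games.

## 2 Preliminary

### 2.1 Two-Player Multi-Memory Repeated Game

Players X and Y have actions $\mathcal A=\{a_1,\dots,a_m\}$ and $\mathcal B=\{b_1,\dots,b_m\}$. The outcome $ab$ pays $U(a,b)$ to X and $-U(a,b)$ to Y. A state $s\in\mathcal S=(\mathcal A\times\mathcal B)^n$ lists the last $n$ outcomes, newest first. In state $s$, the players use mixed actions $x_s=(x^{a|s})_a$ and $y_s=(y^{b|s})_b$. As in Fujimoto et al. [2023], the strategies $\mathbf x=(x_s)_s$ and $\mathbf y=(y_s)_s$ lie in the interiors of the simplexes.

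### 2.2 Formulation as Markov Games

Let $s^-$ be $s$ without its oldest outcome. The transition matrix has entries $M_{abs^-,s}=x^{a|s}y^{b|s}$, and its other entries vanish. It has a unique stationary distribution $p=Mp$, and X's payoff is
$$u^{\rm st}(\mathbf x,\mathbf y)=\sum_s p_s\,x_s^{\top}Uy_s .\tag{1}$$

### 2.3 Nash Equilibrium

A profile is a Nash equilibrium if $\mathbf x$ maximizes $u^{\rm st}(\cdot,\mathbf y)$ and $\mathbf y$ minimizes $u^{\rm st}(\mathbf x,\cdot)$.

**Assumption 1 (Fully mixed zero-sum game).** *The matrix game $U$ has a unique Nash equilibrium $(x^*,y^*)$, and every action has positive probability in it.*

These matrices form an open set $\mathcal U_m\subset\mathbb R^{m\times m}$. For $m=2$, this is exactly the payoff condition of Fujimoto et al. [2023]. We denote the value of $U$ by $u^*$.

## 3 Algorithm

Let $\pi$ be the expected future payoff, defined up to a constant by
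$$u^{\rm st}+\pi_s=x_s^\top Q_sy_s,\qquad Q_s(a,b):=U(a,b)+\pi_{abs^-}.$$
Continualized MMRD is
$$\begin{aligned}\dot x^{a|s}&=+p_s\,x^{a|s}\big((Q_sy_s)_a-x_s^\top Q_sy_s\big),\\ \dot y^{b|s}&=-p_s\,y^{b|s}\big((x_s^\top Q_s)_b-x_s^\top Q_sy_s\big).\end{aligned}\tag{2}$$
By Theorems 1–3 of Fujimoto et al. [2023], it equals continualized MMGA:
$$\dot x_s=(\operatorname{diag}x_s-x_sx_s^\top)\nabla_{x_s}u^{\rm st},\qquad \dot y_s=-(\operatorname{diag}y_s-y_sy_s^\top)\nabla_{y_s}u^{\rm st}.\tag{3}$$
Multiplying $U$ by a positive number rescales time. Replacing $U$ by $-U$ reverses it.

**Definition 1 (Instability).** *A fixed point is unstable if it has a neighborhood that is left, in forward time, by solutions starting arbitrarily close to the point.*

**Definition 2 (Asymptotic orbit).** *An asymptotic orbit of a fixed point is a nonconstant solution that tends to it as $t\to+\infty$ or as $t\to-\infty$. It has exponent $\nu$ if its distance from the point is $\Theta(|t|^{-\nu})$ in that limit.*

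## 4 Theoretical Analysis

Appendix A gives the full proofs, using the lemmas of Appendix B.

### 4.1 Nash Equilibrium in General Memories and Actions

**Theorem 1 (Uniqueness of the Nash equilibrium).** *For all $m$, $n$, and $U$, the following are equivalent for an interior profile:*

1. *it is a Nash equilibrium;*
2. *it is a fixed point of Eq. (2);*
3. *$(x_s,y_s)$ is a Nash equilibrium of $U$ for every $s$.*

*Under Assumption 1, the only such profile is $x_s=x^*$, $y_s=y^*$ for all $s$.*

*Proof Sketch.* At a fixed point, $\pi$ solves an average-payoff version of the equation of Shapley [1953]. Comparing a maximizer and a minimizer of $\pi$ shows that $\pi$ is constant. ∎

Below, "the equilibrium" means this profile, and $p^*$ is its stationary distribution.

### 4.2 Learning Dynamics Near Nash Equilibrium

**Theorem 2 (Criterion for divergence).** *Under Assumption 1, the initial strategies from which learning converges to the equilibrium form a null set. If the equilibrium has an asymptotic orbit, it is unstable.*

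*Proof Sketch.* The payoff is a ratio of determinants, as in Press and Dyson [2012]. The squared denominator is an invariant density in log-ratio coordinates. With such a density, stability in forward time implies stability in backward time. ∎

This density is the counterpart for Eq. (2) of the one found by Geng et al. [2026]. Their dynamics have no factor $p_s$, and their density is the first power of a determinant.

### 4.3 Divergence from Nash Equilibrium

**Theorem 3 (Divergence in general memories and actions).** *Fix $m\ge2$ and $n\ge1$. For every $U\in\mathcal U_m$ outside a relatively closed set of Lebesgue measure zero, the equilibrium is unstable. It has an asymptotic orbit of exponent $1/4$ if $m=2$, and of exponent $1/2$ if $m\ge3$.*

*Proof Sketch.* The linearized dynamics are independent rotations. We excite one rotation, in the state where $a_1b_1$ has been repeated $n$ times, with amplitude $\varepsilon$. It drives the other rotations, which act back on it. The resulting drift is $\dot\varepsilon\simeq L_1\varepsilon^3$ for $m\ge3$ and $\dot\varepsilon\simeq L_2\varepsilon^5$ for $m=2$. We compute both coefficients exactly and show that they almost never vanish. Lemma 1 turns this formal drift into a true orbit, and Theorem 2 applies whatever its sign. ∎

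For one memory and two actions, the possible exceptions can be listed.

**Theorem 4 (Divergence in one-memory two-action games).** *Let $m=2$ and $n=1$, and suppose Assumption 1. The equilibrium is unstable, except possibly when*
$$\max_a x^*_a=\max_b y^*_b\in\{1/2,\ 2/3,\ 3/4\}.$$
*Outside these cases, it has an asymptotic orbit of exponent $1/4$ if the four numbers $p_s^*$ are distinct, and of exponent $1/2$ otherwise.*

*Proof Sketch.* If the $p_s^*$ are distinct, we prove that $L_2\ne0$ for the most frequent state. Otherwise, two states rotate at the same frequency, and their cubic normal form has a solution that spirals in or out. ∎

The exceptions are three games, up to relabeling actions and affine changes of payoffs. Note also that an asymptotic orbit converges in forward time for one of $U$ and $-U$. Thus, these theorems cannot be strengthened to divergence from every non-equilibrium initial strategy.

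## 5 Conclusion

This study showed that memory leaves the fully mixed equilibrium of a zero-sum game unique but almost always destroys its stability, already in continuous time. Two questions remain. First, our proofs do not decide the exceptional games, including the exactly symmetric matching-pennies and rock-paper-scissors games used in earlier simulations. They do cover almost every perturbation of these two games. Second, instability is a local property, and we do not prove that the escaping orbits approach heteroclinic cycles.

## References

- V. I. Arnold. *Geometrical Methods in the Theory of Ordinary Differential Equations*. Springer, 1988.
- J. P. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. *EC*, 2018.
- Y. Fujimoto, K. Ariu, and K. Abe. Learning in multi-memory games triggers complex dynamics diverging from Nash equilibrium. *IJCAI*, 2023.
- Y. Fujimoto, K. Ariu, and K. Abe. Memory asymmetry creates heteroclinic orbits to Nash equilibrium in learning in zero-sum games. *AAAI*, 2024.
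- Y. Fujimoto, K. Ariu, and K. Abe. Global behavior of learning dynamics in zero-sum games with memory asymmetry. *AAMAS*, 2025.
- Y. Geng, X. Chen, W. Barfuss, L. Liu, X. Wang, S. Tang, and F. Fu. Exploration stabilizes learning dynamics and promotes cooperation in stochastic games. arXiv:2601.07142, 2026.
- J. Hofbauer. Evolutionary dynamics for bimatrix games: A Hamiltonian system? *J. Math. Biol.*, 34, 1996.
- V. V. Kozlov and S. D. Furta. *Asymptotic Solutions of Strongly Nonlinear Systems of Differential Equations*. Springer, 2013.
- O. Le Gal and F. Sanz Sánchez. Trajectories of vector fields asymptotic to formal invariant curves. arXiv preprint, 2023.
- P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.
- W. H. Press and F. J. Dyson. Iterated prisoner's dilemma contains strategies that dominate any evolutionary opponent. *PNAS*, 109, 2012.
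- L. S. Shapley. Stochastic games. *PNAS*, 39, 1953.
- W. Wasow. *Asymptotic Expansions for Ordinary Differential Equations*. Interscience, 1965.

# Appendix

## A Proofs

Sections A.3 and A.4 use the notation and lemmas of Appendix B.

### A.1 Proof of Theorem 1

Statement 3 implies statement 1 by Eq. (1), because each player guarantees the value of $U$ in every state. Statement 1 implies statement 2 by Eq. (3) and the first-order conditions.

Assume statement 2. Then every entry of $Q_sy_s$ and of $x_s^\top Q_s$ equals $u^{\rm st}+\pi_s$. If $s$ maximizes $\pi$, then
$$(x_s^\top U)_b=u^{\rm st}+\sum_ax^{a|s}(\pi_s-\pi_{abs^-})\ge u^{\rm st}\quad\text{for all }b.\tag{A1}$$
Similarly, if $s'$ minimizes $\pi$, then $(Uy_{s'})_a\le u^{\rm st}$ for all $a$. Hence $x_s^\top Uy_{s'}=u^{\rm st}$.

Since $y_{s'}$ is interior, equality holds in Eq. (A1) for every $b$. Since $x_s$ is interior, every successor of $s$ also maximizes $\pi$. By irreducibility, $\pi$ is constant. Thus, in every state, all entries of $Uy_s$ and $x_s^\top U$ equal $u^{\rm st}$, which gives statement 3. ∎

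### A.2 Proof of Theorem 2

**Invariant measure.** Fix a probability vector $e$, and put $K=I-M+e\mathbf 1^\top$ and $Z=\det K$. If $Kv=0$, then $\mathbf 1^\top v=0$ and $Mv=v$, so $v=0$. Hence $Z\neq0$ and $p=K^{-1}e$. If $\mathbf u$ lists the payoff of the newest outcome of each state, then
$$Zu^{\rm st}=-\det\begin{pmatrix}K&e\\ \mathbf u^\top&0\end{pmatrix}.$$
Only column $s$ depends on $x_s$. Therefore $Z$ and $Zu^{\rm st}$ are affine in $x_s$. Differentiating twice in the first $m-1$ coordinates of $x_s$ gives
$$Z\nabla^2u^{\rm st}+\nabla Z(\nabla u^{\rm st})^\top+\nabla u^{\rm st}(\nabla Z)^\top=0.$$

Use the coordinates $\ell_{s,a}=\log(x^{a|s}/x^{a_m|s})$. Eq. (3) becomes $\dot\ell_s=\nabla u^{\rm st}$, and $G=\partial x_s/\partial\ell_s$ is symmetric. This block contributes
$$\operatorname{tr}(\nabla^2u^{\rm st}\,G)=-2\,\nabla Z\cdot\dot x_s/Z$$
to the divergence. The same calculation applies to Y, with payoff $-u^{\rm st}$. The total divergence is thus $-\frac{d}{dt}\log Z^2$. Consequently, the local flow $\varphi_t$ preserves the measure $\mu$ with density $Z^2$ in these coordinates.

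**Null basin.** Let $D$ be a small closed ball around the equilibrium. The points whose orbits lie in $D$ for all $t\ge k$ have measure at most $\mu(D)$. These sets increase with $k$ and cover the basin. Shrinking $D$ proves the first claim.

**Instability.** An orbit tending to the equilibrium as $t\to-\infty$ gives instability at once. Suppose that a nonconstant orbit $z(t)$ tends to it as $t\to+\infty$, and that the equilibrium is stable. Choose $D$ with $z(0)\notin D$, and an open neighborhood $V$ whose forward orbits stay in $D$.

The open set $W=\bigcup_{t\ge0}\varphi_t(V)$ contains $\varphi_t(W)$, and both have the same finite measure. Thus $\varphi_t(W)$ is dense in $W$, so the compact set $\varphi_t(\overline W)$ contains $W$. For large $t$, we have $z(t)\in W\subset\varphi_t(\overline W)$. Uniqueness of solutions gives $z(0)\in\overline W\subset D$, a contradiction. ∎

### A.3 Proof of Theorem 3

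By Theorem 2 and Lemmas 1–3, it suffices to prove that nonresonance and $L_1\ne0$ (for $m\ge3$) or $L_2\ne0$ (for $m=2$) hold on an open set of full measure.

**Case $m\ge3$.** The data $(u^*,x^*,y^*,f,g,\sigma)$ of Eq. (B1) form an analytic manifold of dimension $m^2$. It maps smoothly onto $\mathcal U_m$, so null sets map to null sets. We may therefore assume $\sigma_1>\dots>\sigma_{m-1}$. The connected components of this region are determined by the orientations of the two bases.

For $(s,k)\ne(r,1)$, the ratio $\sigma_kp_s^*/(\sigma_1p_r^*)$ is analytic and nonconstant on every component. Hence resonance occurs only on a null set.

The $\sigma_k$ vary independently in Eq. (B8). Thus, if $L_1$ vanished identically on a component, so would
$$g_2(b_1)\,\mathbb E[f_1^2f_2]-f_2(a_1)\,\mathbb E[g_1^2g_2].\tag{A2}$$
Choose $g_1$ to be the centered and normalized indicator of $b_2$. Then $g_1^2\in\operatorname{span}(1,g_1)$, so $\mathbb E[g_1^2g_2]=0$. As $m\ge3$, we can choose $g_2(b_1)\ne0$.

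Next, choose $f_1$ with at least three distinct values. Then $f_1^2\notin\operatorname{span}(1,f_1)$, so we can choose $f_2$ with $\mathbb E[f_1^2f_2]\neq0$. Now Eq. (A2) is nonzero. Changing the signs of $f_1$ and $g_1$ reaches every component without changing its value.

Therefore the analytic function $L_1$ vanishes only on a null set. The conditions are open in $U$, because simple singular values and their singular vectors vary continuously.

**Case $m=2$.** Both conditions depend only on $(A,B)\in(0,\infty)^2$ from Eq. (B5). For $s\ne r$, we have $\lambda_s=A^iB^j$ with $0\le i,j\le n$ and $(i,j)\ne(0,0)$. Hence resonance occurs on a closed null set. The function $L_2\prod_{s\ne r}\Pi(\lambda_s)$ is analytic on $(0,\infty)^2$. It remains to show that it is not identically zero, which we do by finding a pole of $L_2$.

Fix $A<1/3$ and let $B\to3^{1/n}$. The only $\lambda_s$ that approaches $\{1,2,3\}$ belongs to $s=(a_1b_2)^n$, and it tends to $3$. By Eq. (B9), the coefficient of the pole is a nonzero multiple of
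$$\operatorname{Im}\big[\bar\beta_s^2\bar\chi_s(\bar\delta-2\bar\chi_s)\big].\tag{A3}$$
With $P=p_r^*$, Eq. (B4) gives
$$\beta_s=P(\sqrt A+i\sqrt B),\qquad \chi_s=P(\sqrt A-i/\sqrt B).$$
As $A\to0$, we have $\delta=-1/\sqrt A+O(1)$. Thus $\sqrt A$ times Eq. (A3) tends to $\sqrt B(1+B)^{-3n}\ne0$. The pole is present for small $A$. ∎

### A.4 Proof of Theorem 4

By Theorem 2, it suffices to construct the asymptotic orbit. Relabel the actions so that $A,B\le1$. Up to exchanging the players, there are three cases.

**Case 1: $0<B<A<1$.** The state $r=a_1b_1$ is strictly the most frequent, so it is nonresonant. We show that $L_2>0$. Put
$$\tau=1/P=(1+A)(1+B),\quad D_1=A-1+4PA,\quad D_2=B-1+4PB.$$
Then $\beta_s=P(\sqrt A+i\sqrt B)$ and $\delta=D_1/\sqrt A+iD_2/\sqrt B$. The other three states have
$$(\lambda_s,\chi_s/P)=\Big(A,\ \tfrac{-1}{\sqrt A}+i\sqrt B\Big),\quad\Big(B,\ \sqrt A-\tfrac{i}{\sqrt B}\Big),\quad\Big(AB,\ \tfrac{-1}{\sqrt A}-\tfrac{i}{\sqrt B}\Big).$$
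Write $K_\pm(\lambda)=K(\lambda)\pm K(-\lambda)$, and define $J_\pm$ likewise. Explicitly,
$$K_+=\frac{2\lambda^2(5-\lambda^2)}{\Pi},\quad K_-=\frac{2\lambda(3+\lambda^2)}{\Pi},\quad J_+=\frac{2\lambda^2(3+6\lambda^2-\lambda^4)}{\Pi},\quad J_-=\frac{16\lambda^3}{\Pi}.$$

By Eq. (B9), the contribution of $\lambda=A$ to $96L_2/(P^3\sqrt{AB})$ is
$$(A-B)\big[(D_1-D_2/B)J_-+24PK_-\big]+2(D_1+AD_2)J_++24P(1-AB)K_+ .$$
The contribution of $\lambda=B$ is the negative of this expression with $(A,D_1)$ and $(B,D_2)$ exchanged. The contribution of $\lambda=AB$ is
$$(A-B)\big[2J_+-(D_1+D_2)J_--24P(K_-+K_+)\big].$$
Using $\tau(D_1+AD_2)=4A(1+B)-\tau(1-AB)$, we obtain
$$\frac{96L_2}{P^4\sqrt{AB}}=(A-B)T_1+8T_2+(1-AB)T_3,$$
where
$$\begin{aligned}T_1={}&\big[24K_-+\tau(D_1-D_2/B)J_-\big](A)+\big[24K_-+\tau(D_2-D_1/A)J_-\big](B)\\&+\big[2\tau J_+-\tau(D_1+D_2)J_--24K_--24K_+\big](AB),\\ T_2={}&A(1+B)J_+(A)-B(1+A)J_+(B),\\ T_3={}&[24K_+-2\tau J_+](A)-[24K_+-2\tau J_+](B).\end{aligned}$$

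Since $J_+$ is positive and increasing on $(0,1)$, we have $T_2>0$.

For fixed $\tau\in[0,4]$, the function $24K_+-2\tau J_+$ is a convex combination of its versions at $\tau=0$ and $\tau=4$. With $t=\lambda^2$, these are
$$\frac{48t}{(4-t)(9-t)}\cdot\frac{5-t}{1-t}\qquad\text{and}\qquad\frac{16t}{(4-t)(9-t)}\Big(8-t+\frac4{1-t}\Big).$$
Both increase on $(0,1)$, so $T_3>0$.

For $T_1$, note that on $(0,1)$ we have
$$K_+\le K_-,\qquad J_-\le2K_-,\qquad 8(1-\lambda)J_-\le\tfrac{64}3\lambda^2(1-\lambda)K_-\le4K_-.$$
Moreover, $\tau(D_1+D_2)\le8$ and
$$\tau(D_1-D_2/B)=-(\tau+4)(1-A)+\tau(1/B-1)\ge-8(1-A),$$
with the symmetric bound for the other term. Hence
$$T_1\ge20K_-(A)+20K_-(B)-64K_-(AB).$$
The function $K_-(\lambda)\sinh(-\log\lambda)$ is positive and increasing. Also, by convexity,
$$\frac1{\sinh u}+\frac1{\sinh v}\ge\frac2{\sinh\frac{u+v}2}\ge\frac4{\sinh(u+v)}\qquad(u,v>0).$$
Thus $K_-(A)+K_-(B)\ge4K_-(AB)$, and $T_1>0$. Therefore $L_2>0$, and Lemmas 1 and 3 apply.

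**A bound for the remaining cases.** We now use Lemma 4. If $|\beta|^2\le1/8$, its first inequality holds, because
$$c_1-|c_3|-2|c_4|\ge1-6|\beta|^2+\tfrac16\gamma^2-\tfrac56|\gamma||\beta|\ge1-\tfrac{169}{24}|\beta|^2>0.\tag{A4}$$

**Case 2: $A<B=1$.** Take the pair of states $ab_1,ab_2$, and write $x_a^*=1/(1+o)$. The other two states have probability $oP$. Choosing $f(a)>0$, we have
$$\beta=\frac{\sqrt o+i}{2(1+o)},\qquad\gamma=\frac{o-1}{\sqrt o}.$$
Substitution into Eq. (B12) gives
$$\frac{\Delta}{|\beta|^4\operatorname{Re}\beta\operatorname{Im}\beta}=\frac{o^7+13o^6-9o^5+3o^4+91o^3-49o^2-19o+1}{9o^2(1+o)^2}.$$

If $1/A\notin\{2,3\}$, choose the less frequent action $a$, so that $o=1/A>1$. The numerator is positive, and $|\beta|^2\le1/8$.

Otherwise, choose the more frequent action, so that $o\in\{1/2,1/3\}$. The numerator is nonzero, since a monic integer polynomial has no nonintegral rational root. At both values, substitution gives $c_1>6|\beta|^2$, $|c_3|<2.2|\beta|^2$, and $|c_4|<1.6|\beta|^2$.

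Both choices satisfy the frequency conditions of Lemma 4, which therefore applies.

**Case 3: $A=B<1$.** Take the pair $a_1b_2,a_2b_1$. The four probabilities are $AP,P,P,P/A$. The theorem excludes $A\in\{1/2,1/3\}$. Thus none of them equals $3P$, and a ratio of $2$ can occur only between $P/A$ and $AP<P$. The frequency conditions hold.

Put $N=A+1/A>2$. Multiplication by $-e^{-i\pi/4}$ gives
$$\beta=\frac{\sqrt{N-2}+i\sqrt{N+2}}{\sqrt2\,(N+2)},\qquad\gamma=\sqrt{2(N-2)}.$$
Here $|\beta|^2=N/(N+2)^2\le1/8$, and substitution gives
$$\frac{\Delta}{|\beta|^4\operatorname{Re}\beta\operatorname{Im}\beta}=\frac{2(N+2)(2N^3+9N^2+14N-8)}{9N^2}>0.$$
Lemma 4 completes the proof. ∎

## B Analysis of Learning Dynamics

### B.1 Exact Equations Near the Equilibrium

A singular value decomposition with weights $x^*$ and $y^*$ gives
$$U(a,b)=u^*+\sum_{k=1}^{m-1}\sigma_kf_k(a)g_k(b).\tag{B1}$$
Here $(1,f_1,\dots,f_{m-1})$ is orthonormal under $x^*$, and $(1,g_1,\dots,g_{m-1})$ is orthonormal under $y^*$. We write $\mathbb E$ for these expectations. Uniqueness in Assumption 1 is equivalent to $\sigma_k>0$ for all $k$.

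Define coordinates $z_s=\xi_s+i\eta_s\in\mathbb C^{m-1}$ by
$$x^{a|s}=x_a^*(1+\xi_s\cdot f(a)),\qquad y^{b|s}=y_b^*(1+\eta_s\cdot g(b)).$$
Then $u^{\rm st}-u^*=\sum_sp_sq_s$, where $q_s=\sum_k\sigma_k\xi_{sk}\eta_{sk}$.

Let $M_*$ be the transition matrix at the equilibrium, and put $\Gamma=\sum_{j=0}^{n-1}M_*^j(M-M_*)$. Since $M_*^np=p^*$, the first identity below holds. The second defines $h$ near the equilibrium:
$$p=p^*+\Gamma p,\qquad h=q+\Gamma^\top h.\tag{B2}$$
Differentiating $u^{\rm st}-u^*=q^\top(I-\Gamma)^{-1}p^*$ gives $du^{\rm st}=p^\top dq+h^\top(d\Gamma)p$. Column $s$ of $\Gamma$ depends only on $z_s$. Hence Eq. (3) becomes
$$\dot\xi_s=p_s\operatorname{Cov}_{x_s}(f)\Big(\partial_{\xi_s}q_s+\sum_{s'}h_{s'}\partial_{\xi_s}\Gamma_{s's}\Big),\tag{B3}$$
with the analogous equation, of opposite sign, for $\eta_s$. The linear part is $\dot z_{sk}=-i\sigma_kp_s^*z_{sk}$. We call $\sigma_kp_s^*$ the frequency of mode $(s,k)$.

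The entry $\Gamma_{ss'}$ vanishes at zero and is affine in each of $\xi_{s'}$ and $\eta_{s'}$. Write its linear part as $\operatorname{Re}(\bar C_{ss'}\cdot z_{s'})$. Let $r=(a_1b_1)^n$ and $\phi=x^*_{a_1}y^*_{b_1}$. For distinct states $s=(ab)^n$ and $s'=(a'b')^n$,
$$C_{ss'}=p_s^*\big(f(a)+ig(b)\big),\qquad C_{rr}=(\phi+\dots+\phi^n)\big(f(a_1)+ig(b_1)\big).\tag{B4}$$
Indeed, reaching $(ab)^n$ in $j+1\le n$ steps requires the outcome $ab$ at each step. From $s'$ only $j=n-1$ contributes, whereas every $j$ contributes from $r$ to itself.

For $m=2$, put $A=x^*_{a_2}/x^*_{a_1}$ and $B=y^*_{b_2}/y^*_{b_1}$. We take
$$f=(\sqrt A,-1/\sqrt A),\quad g=(\sqrt B,-1/\sqrt B),\quad \gamma=\gamma'+i\gamma''=\frac{A-1}{\sqrt A}+i\frac{B-1}{\sqrt B}.\tag{B5}$$
The covariances in Eq. (B3) are then $1+\gamma'\xi_s-\xi_s^2$ and $1+\gamma''\eta_s-\eta_s^2$. Fixing the signs of $f$ and $g$ may replace $U$ by $-U$, which does not affect the existence of an asymptotic orbit.

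From now on, we scale $U$ so that $\sigma_1=1$, and write $\rho_s=p_s/p_s^*$.

### B.2 From Formal Drift to a True Orbit

Call $r$ *nonresonant* if no mode other than $(r,1)$ has a frequency in $p_r^*\mathbb Z$. Rescale time so that $(r,1)$ has frequency $1$. Let $\Lambda$ be the linear part of the dynamics, and let $e_1$ be the unit vector of this mode.

The Poincaré–Dulac theorem [Arnold, 1988] gives a formal change of coordinates, tangent to the identity, that brings the dynamics to
$$\dot w=\Lambda w+F(w),\qquad F(e^{\theta\Lambda}w)=e^{\theta\Lambda}F(w).$$
Under nonresonance, the line $\mathbb Ce_1$ is the fixed space of $e^{2\pi\Lambda}$, so it is invariant. Writing $w=\zeta e_1$ and $\zeta=\varepsilon e^{-i\theta}$, we get formal real series
$$\dot\varepsilon=R(\varepsilon)=O(\varepsilon^3),\qquad\dot\theta=1+\Omega(\varepsilon),\qquad\Omega=O(\varepsilon^2).$$
In the original coordinates, this is a formal solution $z=\zeta e_1+O(\varepsilon^2)$. We denote averages over $\theta$ along it by $\langle\cdot\rangle$, and write $O_k$ for $O(\varepsilon^k)$. A function is *flat* if it is $O_k$ for every $k$.

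**Lemma 1.** *Let $r$ be nonresonant, and let $E=|z_r|^2/2+O(|z|^3)$ be analytic. If $\langle\dot E\rangle=L\varepsilon^{k+2}+O_{k+3}$ with $L\ne0$, there is an asymptotic orbit of exponent $1/k$.*

Realizing formal solutions by true ones is an established method; see Kozlov and Furta [2013] and Le Gal and Sanz Sánchez [2023]. We prove the rotating version needed here from two classical results.

- **Borel–Ritt theorem** [Wasow, 1965, §9]. Every formal power series is the asymptotic series of a function holomorphic in a given sector.
- **Hukuhara–Turrittin theorem** [Wasow, 1965, §19]. Let $\mathsf A(\varepsilon)$ be holomorphic in a sector around the positive axis, with an asymptotic Laurent series at $0$ having finitely many negative powers. Then, for small $\varepsilon>0$, the system $v'=\mathsf Av$ has a fundamental matrix $H(\varepsilon)e^{Q(\varepsilon)}$. Here $Q$ is diagonal and polynomial in a fractional power of $1/\varepsilon$, and $H,H^{-1}=O(\varepsilon^{-d})$ for some $d$.

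*Proof.* We have $\langle\dot E\rangle=R\,\partial_\varepsilon\langle E\rangle$, so $R=L\varepsilon^{k+1}+O_{k+2}$.

By Borel's lemma, realize the change of coordinates, $R$, and $\Omega$ by smooth functions. Let $F$ now be the true nonlinear part in these coordinates. Then $e^{-\theta\Lambda}F(e^{\theta\Lambda}w)-F(w)$ and its derivative in $w$ are flat, uniformly in $\theta$.

Solve $\dot\varepsilon=R$ and $\dot\theta=1+\Omega$ in the time direction in which $\varepsilon\to0$. Then $\varepsilon=\Theta(|t|^{-1/k})$. We seek a solution $w=e^{\theta\Lambda}(\varepsilon e_1+v(\varepsilon))$, for which
$$R\,v'=e^{-\theta\Lambda}F\big(e^{\theta\Lambda}(\varepsilon e_1+v)\big)-\Omega\Lambda(\varepsilon e_1+v)-Re_1.$$
At $v=0$, the right side is flat, and its derivative in $v$ has an asymptotic power series independent of $\theta$. By Borel–Ritt, we can write the equation in real coordinates as
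$$v'=\mathsf A(\varepsilon)v+\mathsf r(\varepsilon,v).$$
Here $\mathsf A$ is real on the real axis and satisfies the Hukuhara–Turrittin hypothesis, $\mathsf r(\varepsilon,0)$ is flat, and $|\partial_v\mathsf r|\le C\varepsilon^{-k-1}|v|+\text{flat}$.

Fix $N>2d+k+2$ and a small $\varepsilon_0$. Consider $v'=\mathsf Av+b$ on $(0,\varepsilon_0]$, where $|b|\le\varepsilon^{N'}$ and $N'=2N-k-1$. Put $v=Hy$ and
$$y_j(\varepsilon)=\int_{\varepsilon_j}^{\varepsilon}e^{Q_j(\varepsilon)-Q_j(t)}(H^{-1}b)_j(t)\,dt.$$
If $\operatorname{Re}Q_j\to-\infty$ at $0$, choose $\varepsilon_j=\varepsilon_0$. In this case $e^{-\operatorname{Re}Q_j(t)}t^{N'-d}$ is decreasing. Otherwise, choose $\varepsilon_j=0$, and the exponential kernel is bounded. In both cases, $|y_j|\le C\varepsilon^{N'-d}$.

Taking real parts gives a linear solution operator $\mathcal T$ with $|\mathcal Tb|\le C\varepsilon^{N'-2d}\le C\varepsilon_0\varepsilon^N$, where $C$ is independent of $\varepsilon_0$. For small $\varepsilon_0$, the map $v\mapsto\mathcal T\mathsf r(\cdot,v)$ is therefore a contraction of the unit ball for the norm $\sup\varepsilon^{-N}|v|$. Its fixed point gives a true solution with $|w|\sim\varepsilon$. ∎

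### B.3 Drift for Three or More Actions

Put $\alpha=C_{rr}$ and $\gamma_k=\mathbb E[f_1^2f_k]+i\,\mathbb E[g_1^2g_k]$. Abbreviate $z_{r1}=\xi+i\eta$, $\alpha_1=\alpha'+i\alpha''$, and $\gamma_1=\gamma'+i\gamma''$.

On the formal solution, all other modes are $O_2$. By Eq. (B2), $h_s=O_4$ for $s\ne r$, and
$$\rho_r=1+\alpha'\xi+\alpha''\eta+O_2,\qquad h_r=\xi\eta(1+\alpha'\xi+\alpha''\eta)+O_4.\tag{B6}$$
Eq. (B3) then gives
$$\begin{aligned}\dot\xi&=\eta\big(1+(\gamma'+2\alpha')\xi+\alpha''\eta\big)+O_3,\\ \dot\eta&=-\xi\big(1+\alpha'\xi+(\gamma''+2\alpha'')\eta\big)+O_3.\end{aligned}\tag{B7}$$
These equations also hold for $m=2$.

**Lemma 2.** *Let $r$ be nonresonant and $E=D_{\rm KL}(x^*\|x_r)+D_{\rm KL}(y^*\|y_r)$. Then $\langle\dot E\rangle=L_1\varepsilon^4+O_5$, where*
$$L_1=\sum_{k=2}^{m-1}\frac{\sigma_k\operatorname{Im}(\alpha_k\bar\gamma_k)}{8(\sigma_k^2-4)}.\tag{B8}$$

*Proof.* By Eq. (3), in rescaled time,
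$$\dot E=\frac1{p_r^*}(\xi_r\cdot\partial_{\xi_r}-\eta_r\cdot\partial_{\eta_r})u^{\rm st}=\rho_rh_r\sum_k\operatorname{Re}(\alpha_kz_{rk})+O_5.$$
The term $k=1$ is $\xi\eta(\alpha'\xi-\alpha''\eta)(1+2\alpha'\xi+2\alpha''\eta)+O_5$. The averages of $\xi^3\eta$, $\xi\eta^3$, $\xi^2\dot\xi$, and $\eta^2\dot\eta$ are $O_5$. By Eq. (B7), it follows that
$$\langle\xi^2\eta\rangle=-\alpha''\langle\xi^2\eta^2\rangle+O_5,\qquad\langle\xi\eta^2\rangle=-\alpha'\langle\xi^2\eta^2\rangle+O_5.$$
Hence the term $k=1$ has average $O_5$.

For $k\ge2$, we have $\dot z_{rk}=-i\sigma_kz_{rk}+(\bar\alpha_k+\bar\gamma_k)\xi\eta+O_3$. Since $\xi\eta=(\zeta^2-\bar\zeta^2)/(4i)+O_3$, solving for the two harmonics gives
$$\langle\xi\eta\,z_{rk}\rangle=\frac{(\bar\alpha_k+\bar\gamma_k)\varepsilon^4}{16i}\Big(\frac1{\sigma_k-2}+\frac1{\sigma_k+2}\Big)+O_5.$$
Multiplying by $\alpha_k$ and taking real parts proves Eq. (B8). ∎

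### B.4 Drift for Two Actions

For $m=2$, the sum in Eq. (B8) is empty, so we need the next order. Put $\delta=\gamma+4\alpha$. For $s\ne r$, put $\lambda_s=p_s^*/p_r^*$, $\beta_s=C_{rs}$, and $\chi_s=C_{sr}/\lambda_s$. Define
$$\Pi(\lambda)=(1-\lambda^2)(4-\lambda^2)(9-\lambda^2),\quad K(\lambda)=\frac{\lambda(1+\lambda)^2(3-\lambda)}{\Pi(\lambda)},\quad J(\lambda)=\lambda(1+\lambda)K(\lambda).$$

**Lemma 3.** *Let $m=2$, and let $r$ be nonresonant. There is an analytic $E=|z_r|^2/2+O(|z|^3)$ with $\langle\dot E\rangle=L_2\varepsilon^6+O_7$, where*
$$L_2=\sum_{s\ne r}\frac{\lambda_s}{96}\operatorname{Im}\Big[\bar\beta_s^2\Big(J(\lambda_s)\chi_s\delta+J(-\lambda_s)\bar\chi_s\bar\delta-12K(\lambda_s)\chi_s^2-12K(-\lambda_s)\bar\chi_s^2\Big)\Big].\tag{B9}$$

*Proof.* **Step 1: removing the self-interaction.** Write $T=1-\Gamma_{rr}=1-\alpha'\xi-\alpha''\eta-\alpha_0\xi\eta$ and
$$\sum_{s\ne r}h_s\Gamma_{sr}=e'\xi+e''\eta+e_0\xi\eta.$$
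The coefficients $e',e'',e_0$ are $O_4$, and $e'+ie''=\sum_{s\ne r}\lambda_s\chi_sh_s$. Eq. (B2) gives $Th_r=(1+e_0)\xi\eta+e'\xi+e''\eta$. Substituting into Eq. (B3), we obtain exactly
$$\begin{aligned}\frac{\dot\xi}{1+\gamma'\xi-\xi^2}&=\frac{\rho_r}T\big[((1+e_0)\eta+e')(1-\alpha''\eta)+(\alpha'+\alpha_0\eta)e''\eta\big],\\ \frac{-\dot\eta}{1+\gamma''\eta-\eta^2}&=\frac{\rho_r}T\big[((1+e_0)\xi+e'')(1-\alpha'\xi)+(\alpha''+\alpha_0\xi)e'\xi\big].\end{aligned}$$
Define
$$E=\int_0^\xi\frac{t(1-\alpha't)}{1+\gamma't-t^2}\,dt+\int_0^\eta\frac{t(1-\alpha''t)}{1+\gamma''t-t^2}\,dt,\qquad Z=\xi+\alpha'\xi^2+i(\eta+\alpha''\eta^2).$$
The terms containing $1+e_0$ cancel in $\dot E$. Since $\rho_r/T=1+2\alpha'\xi+2\alpha''\eta+O_2$, the remaining terms are
$$\dot E=e'(\xi+\alpha'\xi^2)-e''(\eta+\alpha''\eta^2)+O_7=\sum_{s\ne r}\lambda_s\operatorname{Re}(\chi_sZ)\,h_s+O_7.\tag{B10}$$

**Step 2: the forcing.** Eqs. (B6) and (B7) become $h_r=\frac12\operatorname{Im}Z^2+O_4$ and $\dot Z=-iZ+\bar\delta h_r+O_3$. Therefore
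$$Z=\zeta+\bar\delta(\zeta^2/4+\bar\zeta^2/12)+O_3.$$
Let the subscript $[j]$ denote the coefficient of $e^{-ij\theta}$, with powers of $\varepsilon$ omitted. At order two, $h_r$ has coefficients $h_{[\pm2]}=\pm1/(4i)$. At order three, it has
$$h_{[3]}=\frac{\bar\delta}{8i},\quad h_{[1]}=-\frac{\delta}{24i},\quad h_{[-1]}=\frac{\bar\delta}{24i},\quad h_{[-3]}=-\frac{\delta}{8i}.$$

**Step 3: the response of another state.** Fix $s\ne r$ and drop the subscript on $\lambda,\beta,\chi$. Eqs. (B2) and (B3) give
$$\dot z_s=\lambda\big(1+\operatorname{Re}(\bar\chi\zeta)\big)(-iz_s+\bar\beta h_r)+O_4,\qquad h_s=\tfrac12\operatorname{Im}z_s^2+\operatorname{Re}(\bar\beta z_s)h_r+O_6.$$
By nonresonance, $z_s=\bar\beta(V-ih_r)+O_4$, where $V$ is determined through order three by
$$\dot V=-i\lambda\big(1+\operatorname{Re}(\bar\chi\zeta)\big)V+i\dot h_r.$$
It follows that
$$h_s=\tfrac12\operatorname{Im}(\bar\beta^2\Psi)+O_6,\qquad\Psi:=V^2+h_r^2.\tag{B11}$$
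The corrections $R$ and $\Omega$ enter the equation for $V$ only at order four. Comparing harmonics gives $V_{[\pm2]}=-1/(2(\lambda\mp2))$ and
$$\begin{aligned}(\lambda-3)V_{[3]}&=-\frac{3\bar\delta}8+\frac{\lambda\bar\chi}{4(\lambda-2)},&(\lambda-1)V_{[1]}&=\frac{\delta}{24}+\frac{\lambda\chi}{4(\lambda-2)},\\ (\lambda+3)V_{[-3]}&=-\frac{3\delta}8+\frac{\lambda\chi}{4(\lambda+2)},&(\lambda+1)V_{[-1]}&=\frac{\bar\delta}{24}+\frac{\lambda\bar\chi}{4(\lambda+2)}.\end{aligned}$$

**Step 4: averaging.** The fourth-order part of $\Psi$ has harmonics $0,\pm4$. Through order two, $Z$ has only harmonics $1,\pm2$. Hence only the fifth-order part of $\Psi$ contributes to $\langle\dot E\rangle$ through order six. Its relevant coefficients are
$$\begin{aligned}\Psi_{[-1]}&=-\frac{V_{[-3]}}{\lambda-2}-\frac{V_{[1]}}{\lambda+2}+\frac\delta{24}=\frac{J(\lambda)\delta-12K(\lambda)\chi}{24},\\ \Psi_{[1]}&=-\frac{V_{[3]}}{\lambda+2}-\frac{V_{[-1]}}{\lambda-2}+\frac{\bar\delta}{24}=\frac{J(-\lambda)\bar\delta-12K(-\lambda)\bar\chi}{24}.\end{aligned}$$
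By Eqs. (B10) and (B11), state $s$ contributes $\frac\lambda4\operatorname{Im}[\bar\beta^2(\chi\Psi_{[-1]}+\bar\chi\Psi_{[1]})]$ to $L_2$. This is Eq. (B9). ∎

### B.5 Two States with Equal Frequency

Let $m=2$ and $n=1$. Suppose that exactly two states, labeled $1$ and $2$, have probability $P$. We impose two *frequency conditions*:

- no state has probability $3P$;
- if $p_s^*=2p_{s'}^*$, then $p_{s'}^*/P$ is not an integer.

For the state $j=ab$, put $\beta_j=P(f(a)+ig(b))$. Suppose that multiplication by a common complex number of modulus one turns $(\beta_1,\beta_2,\gamma)$ into $(\beta,\bar\beta,\gamma)$, with the new $\gamma$ real. Define
$$\begin{gathered}c_1=1+\frac{\gamma^2}6-\frac{|\beta|^2}3-\frac{\gamma\operatorname{Re}\beta}6,\qquad c_2=-\frac{\beta^2}3,\\ c_3=|\beta|^2-\beta^2-\frac{\bar\beta^2}3-\gamma\Big(\frac{\bar\beta}{12}+\frac\beta4\Big),\qquad c_4=\frac{2|\beta|^2}3-\beta^2+\frac{\gamma\beta}6,\\ \Delta=\operatorname{Im}\big[(\bar c_2+c_4)(c_1\bar c_4+\bar c_3c_4)\big].\end{gathered}\tag{B12}$$

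**Lemma 4.** *If $c_1>|c_3|+2|c_4|$ and $\Delta\ne0$, there is an asymptotic orbit of exponent $1/2$.*

*Proof.* Rescale time so that the pair has frequency $1$.

**Step 1: the cubic normal form.** We first work with the unrotated $\beta_j$ and $\gamma$. Take $z_j=w_j+O_2$ for $j=1,2$, with the other states $O_2$. Sums below run over the pair. Put $\kappa=\sum\bar\beta_jh_j$. Then $h_j=q_j+\operatorname{Re}(z_j\kappa)+O_4$, and Eq. (B3) reads
$$\dot z_j=\rho_j\big[-iz_j+\kappa+\bar\gamma q_j+N_j\big]+O_4,$$
$$N_j=-i\kappa_0z_j-q_j\bar z_j+\gamma'\xi_j\operatorname{Re}\kappa+i\gamma''\eta_j\operatorname{Im}\kappa.$$
Here $\kappa_0$ is a real linear combination of $q_1$ and $q_2$.

Let $S=\sum w_j$, $Q_-=\sum\bar\beta_jw_j^2$, and $Q_+=\sum\beta_jw_j^2$. Then $\rho_j=1+\operatorname{Re}(\bar\beta_jS)+O_2$. The second-order part of $z_j$ has harmonics $2,0,-2$, given respectively by
$$\frac{w_j\bar\beta_jS}2+\frac{\bar\gamma w_j^2+Q_-}4,\qquad-\frac{w_j\beta_j\bar S}2,\qquad\frac{\bar\gamma\bar w_j^2+\bar Q_+}{12}.$$
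The other states have only harmonics $\pm2$ at order two. Thus the second-order parts of all $\rho_sz_s$ and $q_s$ have mean zero. By Eq. (B2), the same holds for $\rho_j$.

The cubic normal form consists of the cubic terms of harmonic $1$. After a factor $i/4$ is removed, these terms are as follows.

| Expression | Cubic term of harmonic $1$ |
|---|---|
| $(\rho_j-1)(-iz_j+\kappa+\bar\gamma q_j)$ | $-\beta_j\bar S(\bar\gamma w_j^2+Q_-)$ |
| $q_j$ | $\beta_j\bar Sw_j^2+\bar w_j(\gamma w_j^2+Q_+)/6$ |
| $h_j-q_j$ | $-\bar w_jQ_+/2$ |
| $N_j$ | $\bar w_jw_j^2-\bar w_j(\bar\gamma Q_++\gamma Q_-)/4$ |

Hence the cubic normal form on the plane of the pair is $\frac i4G$, where
$$\begin{aligned}G_j={}&\Big(1+\frac{|\gamma|^2}6\Big)|w_j|^2w_j-\beta_j\bar SQ_--\bar w_j\Big(\frac{\bar\gamma Q_+}{12}+\frac{\gamma Q_-}4\Big)\\&+\sum_l\bar\beta_l\Big(\beta_l\bar Sw_l^2+\frac\gamma6|w_l|^2w_l-\frac{\bar w_lQ_+}3\Big).\end{aligned}$$
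It has no component outside this plane, because no other state has frequency $1$ or $3$. The formula is unchanged by a common rotation of $\beta_1,\beta_2,\gamma$. After that rotation, at $(w_1,w_2)=(1,v)$ with $\varrho=|v|^2$, it gives
$$G_1=c_1+c_2\bar v+c_3v^2+c_4\varrho v,\qquad G_2=c_1\varrho v+\bar c_2v^2+\bar c_3\bar v+\bar c_4.$$

**Step 2: a spiral of the cubic system.** We find $v$ with $0<\varrho<1$, $G_2=vG_1$, and $G_1\notin\mathbb R$. Put
$$\Xi=c_1\varrho-c_3v^2-(1+\varrho)c_4v,\qquad\text{so that}\qquad\varrho G_1-v\bar G_2=(1-\varrho)\Xi.$$
Write $v=\sqrt\varrho\,e^{i\psi}$ and $k=\varrho^{1/2}+\varrho^{-1/2}$. The real and imaginary parts of $\varrho G_1=\bar vG_2$ are equivalent to
$$c_1=\operatorname{Re}(c_3e^{2i\psi})+k\operatorname{Re}(c_4e^{i\psi}),$$
$$\operatorname{Im}\big[2c_2e^{-i\psi}+kc_3e^{2i\psi}+(k^2-2)c_4e^{i\psi}\big]=0.$$

Since $\Delta\neq0$, we have $c_4\ne0$. On the half-circle where $\operatorname{Re}(c_4e^{i\psi})>0$, the first equation defines a continuous $k(\psi)$. The assumed inequality gives $k>2$, and $k\to\infty$ at both ends. The left side of the second equation tends to infinities of opposite signs at these ends. The intermediate value theorem gives a solution.

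Suppose that $G_1$ is real at this solution. Then $\Xi=0$, that is, $c_1\bar v-c_3v=(1+\varrho)c_4$. Solving this equation together with its conjugate gives
$$(c_1^2-|c_3|^2)v=(1+\varrho)(c_1\bar c_4+\bar c_3c_4).$$
But $\Xi=0$ also gives $\operatorname{Im}G_1=-\operatorname{Im}[(\bar c_2+c_4)v]$, which is a nonzero multiple of $\Delta$. This is a contradiction.

**Step 3: a true orbit.** Realize the normalizing coordinates smoothly. Average the nonlinear part over the compact closure of $\{e^{\theta\Lambda}\}$, which leaves its Taylor series unchanged. In the frame rotating with $e^{t\Lambda}$, the true dynamics are then
$$\dot w=F(w)+\mathsf r(t,w).$$
Here $F$ is smooth and commutes with $e^{\theta\Lambda}$, while $\mathsf r$ and $\partial_w\mathsf r$ are flat uniformly in $t$.

The fixed space $\mathcal V$ of $e^{2\pi\Lambda}$ is invariant under $F$. The quadratic monomials in the equation for $z_s$ are $z_sz_{s'}$, $z_s\bar z_{s'}$, $z_{s'}^2$, and $\bar z_{s'}^2$. Only $z_{s'}^2$ with $p_s^*=2p_{s'}^*$ survives in the normal form. By the second frequency condition, its coordinate vanishes on $\mathcal V$. Thus, at points of $\mathcal V$, we have $F=O(|w|^3)$, and the full derivative satisfies $DF=O(|w|^2)$.

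On $\mathcal V$, use coordinates $w=\varepsilon e^{\theta\Lambda}(1,\mathbf v)$. The equation $\dot w=F(w)$ gives
$$\dot\varepsilon=\varepsilon^3\mathsf a(\varepsilon,\mathbf v),\qquad\dot{\mathbf v}=\varepsilon^2\mathsf b(\varepsilon,\mathbf v),$$
with $\mathsf a,\mathsf b$ smooth. Step 2 gives a point $(0,\mathbf v_*)$ where $\mathsf b=0$ and $\mathsf a=-\operatorname{Im}G_1/4\ne0$. Reverse time if necessary so that $\mathsf a<0$ there.

After division by $\varepsilon^2$, this point is a fixed point. The coordinate $\varepsilon$ is a left eigenvector of its Jacobian, with negative eigenvalue. The stable manifold therefore contains a point with $\varepsilon>0$. In the original time, its orbit is a solution $w_0(t)$ of $\dot w=F(w)$ with $|w_0|=\Theta(t^{-1/2})$.

Within distance $1/t$ of $w_0(t)$, we have $\|DF\|\le C/t$. Fix $N>2C+2$. For large $t_0$, the map
$$y\mapsto-\int_t^\infty\big[F(w_0+y)-F(w_0)+\mathsf r(t',w_0+y)\big]\,dt'$$
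is a contraction of the unit ball for the norm $\sup_{t\ge t_0}t^N|y(t)|$. At its fixed point, $w_0+y$ solves the true dynamics and has size $\Theta(t^{-1/2})$. ∎
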